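# A Short Proof of the (2+ε)-Approximation for Quickest Flows with Inflow-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quickest $s$-$t$-flow problem in networks where flow may wait at nodes and the transit time of an arc is a non-decreasing, left-continuous function of its inflow rate. Köhler, Langkau, and Skutella gave a strongly polynomial $(2+\epsilon)$-approximation algorithm for this problem. We give a short, self-contained proof of their theorem. The algorithm augments a static flow along shortest paths in steps of one fixed size. The distance labels yield both the flow over time and a cut certifying its quality. As in the original, we assume that the transit time functions can be evaluated and that one univariate minimization per arc can be carried out. Under the same assumptions, a closer look at the cut gives ratio $\mathrm e/(\mathrm e-1)+\epsilon$, whose constant is best possible for temporally repeated flows, and recovers the ratio $3/2+\epsilon$ for concave functions.

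**Subject classifications:** Networks/graphs: flow algorithms. Analysis of algorithms: approximation.

## 1 Introduction

A road takes longer to traverse when more traffic enters it. Flows over time with *inflow-dependent transit times* are a basic model of this effect: the time a particle spends on an arc is determined by the inflow rate at the moment it enters. The *quickest flow problem* asks for the least time in which a given demand can be moved from a source to a sink. The main theorem of Köhler, Langkau, and Skutella [8, Theorem 2] states that this problem can be approximated within $2+\epsilon$ in strongly polynomial time, for non-decreasing, left-continuous transit time functions and with storage at nodes. We give a simpler proof.

**Earlier proofs.** The proof in [8] replaces the transit time functions by step functions and expands every arc into a gadget with constant transit times. In the resulting *bow graph* it computes a quickest flow by the algorithm of Burkard, Dlaska, and Klinz [4]. That algorithm rests on the maximum flow over time theorem of Ford and Fulkerson [6], on strongly polynomial minimum cost flow algorithms, and on parametric search. The solution is then rerouted inside the gadgets and transferred back, first to the step functions and then to the given functions.

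For convex functions, the ratio $2+\epsilon$ also follows from the approach of Köhler and Skutella [9], which builds on Fleischer and Skutella [5]; see [8, Section 7]. Hall, Langkau, and Skutella [7] show that the problem is NP-hard and give approximation results even for several commodities, including a fully polynomial time approximation scheme. These results also pass through relaxations with constant transit times, and use length-bounded flows or condensed time-expanded networks.

**A direct proof.** We work in the given network, with the given functions. Suppose that a static flow $y$ is an equilibrium in the sense of Wardrop, in which all used paths take time $T$. Feeding these paths for $T$ time units delivers $T|y|$ units by time $2T$. Conversely, the distance labels of $y$ define a cut which shows that no flow over time delivers more than $T|y|$ units by time $T$. This explains the factor 2.

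Augmenting along shortest paths in steps of size $\Delta$ produces flows for which the same argument works, with an error of $\Delta$ per arc. In a network with $m$ arcs, a single run of $O(m^2/\epsilon)$ augmentations suffices, and no search for the time horizon is needed. The only outside facts we use are flow decomposition and the basic properties of shortest paths.

**Origin of the ingredients.** Temporally repeated flows, and cuts defined by node labels, are due to Ford and Fulkerson [6]; for cuts in continuous time see Philpott [11] and the survey [12]. Augmentation in equal steps is a textbook method for convex cost flows [1, Chapters 9 and 14]. We apply it to a discrete version of the equilibrium potential of Beckmann, McGuire, and Winsten [2]. From [8] we keep the idea of doubling the time horizon, the bottleneck estimate of the optimum, and, for concave functions, the comparison of an area with a triangle. Our contribution is to apply the cut directly to flows with inflow-dependent transit times, which makes both relaxations and their solution unnecessary.

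Section 2 fixes the model. Sections 3 and 4 contain the complete proof. Section 5, which the proof does not need, derives the sharper ratios, and Section 6 concludes.

## 2 Preliminaries

**Basic definitions and notation.** We are given a directed graph $G=(V,E)$ with $n$ nodes and $m$ arcs, a source $s$, a sink $t$ reachable from $s$, and a demand $D>0$. Nodes that cannot be reached from $s$ never receive flow, so we assume that there are none. Arc $e$ has a capacity $u_e>0$ and a non-decreasing, left-continuous transit time function $\tau_e:[0,u_e]\to\mathbb R_{\ge0}$. Throughout, $0<\epsilon\le1$.

A *flow over time* $f$ with time horizon $T$ consists of measurable inflow rates $f_e:[0,T)\to[0,u_e]$. Flow entering $e$ at time $\theta$ leaves it at time $\theta+\tau_e(f_e(\theta))$, which must be less than $T$ whenever $f_e(\theta)>0$. The *excess* $\mathrm{ex}_v(\theta)$ is the amount that reaches $v$ before time $\theta$ minus the amount that leaves $v$ before time $\theta$. For $v\ne s$ it must always be non-negative, and for $v\ne s,t$ it must vanish at time $T$. The value of $f$ is $|f|:=\mathrm{ex}_t(T)$.

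We call $T$ *feasible* if some flow over time with horizon $T$ has value at least $D$. The optimum $\overline T$ is the infimum of the feasible horizons.

**Access to the functions.** A running time bound for general functions presupposes some access to them. We use evaluations of $\tau_e$ and, once per arc, the number
$$\ell_e:=\min_{0<x\le u_e}\Big(\tau_e(x)+\frac{D}{mx}\Big)>0 .$$
The minimum exists by monotonicity and left-continuity. Both operations count as elementary, and both are also used by the algorithm of [8] (for $\ell_e$, see the proof of Lemma 6 there). For an explicitly given step function, one finds $\ell_e$ by scanning the breakpoints.

**Temporally repeated flows.** Let $y$ be a static $s$-$t$-flow of value $|y|$ that obeys the capacities. By flow conservation, any numbers $(a_v)_{v\in V}$ satisfy
$$\sum_{e=(v,w)\in E}y_e\,(a_w-a_v)=(a_t-a_s)\,|y| . \tag{1}$$
Decompose $y$ into flows on at most $m$ cycles and simple $s$-$t$-paths. For a path $P$ of the decomposition, let $y_P$ be its flow and put $\tau_P:=\sum_{e\in P}\tau_e(y_e)$.

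Let $H\ge\tau_P$ for all these paths. The *temporally repeated flow* with horizon $H$ feeds each path $P$ at rate $y_P$ during $[0,H-\tau_P)$. Its particles follow a timetable that allots time $\tau_e(y_e)$ to arc $e$. The inflow rate of $e$ then never exceeds $y_e$. Since $\tau_e$ is non-decreasing, every particle reaches the head of $e$ on time or early, and in the latter case it waits. This proves the following fact, which is also used in [8].

**Observation 1.** *The temporally repeated flow is a flow over time with horizon $H$ and value $\sum_P y_P\,(H-\tau_P)$.*

## 3 Static Flows and Node Labels

In this section there are no capacities, and each $\tau_e:[0,\infty)\to\mathbb R_{\ge 0}$ is non-decreasing. Fix a step size $\Delta>0$. We say that labels $\pi\in\mathbb R^V$ with $\pi_s=0$ *fit* a static $s$-$t$-flow $y$ if every arc $e=(v,w)$ satisfies
$$\pi_w-\pi_v\ \ge\ \tau_e(y_e)\qquad\text{if } y_e>0, \tag{2}$$
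$$\pi_w-\pi_v\ \le\ \tau_e(y_e+\Delta). \tag{3}$$

### 3.1 Two Bounds from the Labels

If $\pi_t$ is small, we obtain a quick flow over time.

**Lemma 1.** *Let $\pi$ fit $y$, where $|y|>0$. Then $\tau_P\le\pi_t$ for every path of the decomposition, and $\tau_e(y_e)\le\pi_t$ whenever $y_e>0$. The temporally repeated flow with horizon $\pi_t+D/|y|$ has value at least $D$.*

*Proof.* Summing (2) shows that each path of the decomposition has transit time at most $\pi_t$ and that each cycle has transit time $0$. The last claim now follows from Observation 1. □

If $\pi_t$ is large, we obtain a bound on all flows over time.

**Lemma 2.** *Let $\pi$ fit $y$, and let $f$ be a flow over time with horizon $T\le\pi_t$. Then $|f|\le T\,(|y|+m\Delta)$.*

*Proof.* Let $a_v$ be the point of $[0,T]$ nearest to $\pi_v$. Since $a_s=0$ and $a_t=T$, we have $|f|\le\sum_v\mathrm{ex}_v(a_v)$. An arc $e=(v,w)$ contributes to this sum the flow that leaves it before time $a_w$, minus the flow that enters it before time $a_v$. Hence
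$$|f|\le\sum_{e\in E}\int_{A_e}f_e(\theta)\,d\theta,\qquad A_e:=\{\theta\in[a_v,a_w):\ \theta+\tau_e(f_e(\theta))<a_w\}. \tag{4}$$
If $\theta\in A_e$, then $a_v<a_w$, and (3) gives
$$\tau_e(f_e(\theta))\ <\ a_w-a_v\ \le\ \pi_w-\pi_v\ \le\ \tau_e(y_e+\Delta).$$
Thus $f_e<y_e+\Delta$ on $A_e$. Moreover, $a_w\ge a_v$ whenever $y_e>0$, by (2). The integral over $A_e$ is therefore at most $y_e(a_w-a_v)+\Delta T$. Sum over all arcs and apply (1). □

### 3.2 Computing the Labels

The *residual network* of $y$ contains, for each arc $e=(v,w)$, a forward arc $(v,w)$ of length $\tau_e(y_e+\Delta)$ and, if $y_e>0$, a backward arc $(w,v)$ of length $-\tau_e(y_e)$.

Start with $y^0:=0$. For $k=1,2,\dots$, let $\pi^k$ be the distances from $s$ in the residual network of $y^{k-1}$. Obtain $y^k$ from $y^{k-1}$ by sending $\Delta$ units along a shortest simple $s$-$t$-path in that network. All arc flows remain non-negative multiples of $\Delta$, and $|y^k|=k\Delta$.

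**Lemma 3.** *For every $k\ge1$, the distances $\pi^k$ are finite and fit both $y^{k-1}$ and $y^k$.*

*Proof.* Conditions (2) and (3) say that along each residual arc the label grows by at most the length of that arc. By induction, some labels fit $y^{k-1}$; for $y^0$ take zero labels. Thus the residual network of $y^{k-1}$ has no negative cycle. Since it contains $G$, the distances $\pi^k$ are finite. They fit $y^{k-1}$ by the triangle inequality.

It remains to check the arcs $e=(v,w)$ whose flow changes. Along a shortest path, the label grows by exactly the length of each arc. So $\pi^k_w-\pi^k_v$ equals $\tau_e(y^k_e)$ if $e$ was used forward, and $\tau_e(y^k_e+\Delta)$ if it was used backward. Either value satisfies (2) and (3) for $y^k$. □

## 4 An Approximation Algorithm for the Quickest Flow Problem

We return to the given instance. To choose $\Delta$ we need a rough estimate of $\overline T$. Following [8], let
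$$B:=\min_P\ \max_{e\in P}\ \ell_e ,$$
where $P$ ranges over the simple $s$-$t$-paths of $G$. One finds $B$ by inserting the arcs in order of increasing $\ell_e$ until $t$ is reachable from $s$.

**Lemma 4.** *The horizon $2mB$ is feasible, and every feasible horizon $T$ is at least $B/2$.*

*Proof.* Let $P$ attain $B$, and put $x:=D/(mB)$. For $e\in P$ we have $\ell_e\le B$, so the rate attaining $\ell_e$ is at least $x$. Hence $x\le u_e$ and $\tau_e(x)\le B$. At rate $x$ the path $P$ thus has transit time at most $mB$, and it delivers at least $x\,mB=D$ units by time $2mB$.

For the second claim, let $S$ be the set of nodes reachable from $s$ along arcs with $\ell_e<B$. Then $t\notin S$. A flow over time with horizon $T$ and value at least $D$ therefore sends at least $D/m$ units through some arc $e$ leaving $S$. At some moment this arc has an inflow rate $z\ge D/(mT)$, and $\tau_e(z)<T$. Hence $B\le\ell_e\le\tau_e(z)+D/(mz)\le2T$. □

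The algorithm is stated in Figure 1. We write $\lambda_k:=\pi^k_t$ for the length of the $k$-th augmenting path.

> 1) Compute $B$. Set $\Delta:=\epsilon D/(4m^2B)$ and $K:=\lceil16m^2/\epsilon\rceil$.
> 2) Drop the capacities and put $\tau_e(x):=\tau_e(u_e)+7mB$ for $x>u_e$.
> 3) Perform the first $K$ augmentations of Section 3.2.
> 4) Choose $k\in\{1,\dots,K\}$ minimizing $H_k:=\lambda_k+D/(k\Delta)$. Return the temporally repeated flow of $y^k$ with horizon $H_k$.

**Fig. 1.** The algorithm.

**Theorem 1** (Köhler, Langkau, and Skutella [8])**.** *In the model of Section 2, with non-decreasing, left-continuous transit time functions, a temporally repeated flow satisfying demand $D$ within time $(2+\epsilon)\overline T$ can be computed in strongly polynomial time.*

*Proof.* Let $H:=\min_kH_k$. By Lemma 4, $\overline T$ is the infimum of the feasible horizons $T\le2mB$. Fix such a $T$. Since $B/2\le T\le 2mB$, the choice of $\Delta$ and $K$ gives
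$$m\Delta T\le\epsilon D/2\qquad\text{and}\qquad D/(K\Delta)\le T/2 . \tag{5}$$
If $\lambda_1,\dots,\lambda_K$ are all less than $T$, then $H\le H_K\le3T/2$.

Otherwise, let $k\ge0$ be minimal with $\lambda_{k+1}\ge T$. The horizon $T$ remains feasible after Step 2, and $\pi^{k+1}$ fits $y^k$. Lemma 2 and (5) therefore yield
$$D\le Tk\Delta+\epsilon D/2 .$$
In particular $k\ge1$. Hence $\lambda_k<T$, and
$$H\ \le\ \lambda_k+\frac{D}{k\Delta}\ \le\ T+\frac{T}{1-\epsilon/2}\ \le\ (2+\epsilon)\,T .$$
Taking the infimum over $T$ gives $H\le(2+\epsilon)\overline T\le 6mB$.

By Lemmas 1 and 3, the returned flow satisfies the demand, and its static flow $y$ has $\tau_e(y_e)\le H<7mB$ whenever $y_e>0$. So $y$ obeys the capacities, and the output is a temporally repeated flow of the given instance.

The running time is dominated by $K$ shortest path computations, which take $O(nm^3/\epsilon)$ operations in total with the Bellman–Ford algorithm. The numbers stay of polynomial size, because arc flows lie in $\{0,\Delta,\dots,K\Delta\}$ and each distance is a signed sum of fewer than $n$ function values. □

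To deliver exactly $D$ units, scale down all path rates by a common factor and keep the timetable.

## 5 Improved Performance Ratios

The horizon $H_k$ ignores that short paths can be fed for longer. Put $C(y):=\sum_e y_e\,\tau_e(y_e)$. Then $\sum_Py_P\tau_P\le C(y)$, so by Observation 1 and Lemma 1 the flow $y^k$ already satisfies the demand with horizon
$$H'_k:=\max\Big\{\lambda_k,\ \frac{D+C(y^k)}{k\Delta}\Big\}.$$
By (1) and (2) we have $C(y^k)\le\lambda_k\,k\Delta$, and hence $H_k'\le H_k$. We may therefore use $H'_k$ in place of $H_k$ in Step 4, and the proof of Theorem 1 remains valid.

**Theorem 2.** *Under the assumptions of Theorem 1, the modified algorithm has performance ratio $(1+\epsilon)\,\mathrm e/(\mathrm e-1)$. If each $\tau_e$ is also concave on $[0,u_e]$, it has performance ratio $(1+\epsilon)\,3/2$.*

After rescaling $\epsilon$, the second statement gives the guarantee of [8, Theorem 3]. With $\epsilon=1/4$, the first gives a ratio below 2, and so includes the result for step functions [8, Theorem 1]. The constant $\mathrm e/(\mathrm e-1)\approx1.582$ also occurs, for equilibria in a queueing model, in the work of Bhaskar, Fleischer, and Anshelevich [3].

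Let $T$ be as in the proof of Theorem 1. In the first case of that proof the computed horizon is at most $3T/2$, which meets both bounds. So assume that $\lambda_k<T\le\lambda_{k+1}$ with $1\le k<K$, and put
$$y:=y^k,\qquad\Phi(y):=\Delta\sum_{e\in E}\ \sum_{j=1}^{y_e/\Delta}\tau_e(j\Delta).$$
The next lemma sharpens Lemma 2. Its right-hand side is familiar from earliest arrival flows with constant transit times [10, 13].

**Lemma 5.** $\displaystyle(1-\epsilon/2)\,D\ \le\ T|y|-\Phi(y)\ =\ \Delta\sum_{i=1}^k(T-\lambda_i)$.

*Proof.* The $i$-th augmentation changes $\Phi$ by $\Delta\lambda_i$, which proves the equation.

Both $\pi^k$ and $\pi^{k+1}$ fit $y$, and hence so does their convex combination $\pi$ with $\pi_t=T$. Apply the proof of Lemma 2 to $\pi$ and to a flow over time $f$ with horizon $T$ and $|f|\ge D$. It shows that $f_e<y_e+\Delta$ on $A_e$.

Let $e=(v,w)$ and $1\le j\le y_e/\Delta$. Every $\theta\in A_e$ with $f_e(\theta)\ge j\Delta$ satisfies $a_v\le\theta<a_w-\tau_e(j\Delta)$. The set of these $\theta$ thus has measure at most $\pi_w-\pi_v-\tau_e(j\Delta)$, a number that is non-negative by (2). Slicing $f_e$ into layers of height $\Delta$, we get
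$$\int_{A_e}f_e(\theta)\,d\theta\ \le\ \Delta T+\Delta\sum_{j=1}^{y_e/\Delta}\big(\pi_w-\pi_v-\tau_e(j\Delta)\big).$$
Now (4) and (1) give $D\le m\Delta T+T|y|-\Phi(y)$, and (5) completes the proof. □

*Proof (of Theorem 2).* Let $H$ be the computed horizon. We may assume that $H>T$. For $i\le k$ we have $\lambda_i\ge0$ by Lemma 1, and $\lambda_i\ge H-D/(i\Delta)$ since $H\le H_i$. Thus $T-\lambda_i\le g(i\Delta)$ for the non-increasing function
$$g(x):=\min\big\{T,\ \max\{0,\ T-H+D/x\}\big\}.$$
For $0\le z<T$, we have $g(x)>z$ exactly when $x<D/(H-T+z)$. Lemma 5 therefore yields
$$(1-\epsilon/2)\,D\ \le\ \int_0^\infty g(x)\,dx\ =\ \int_0^T\frac{D\,dz}{H-T+z}\ =\ D\,\ln\frac{H}{H-T}.$$
By concavity of $z\mapsto1-\mathrm e^{-z}$, it follows that
$$T/H\ \ge\ 1-\mathrm e^{-(1-\epsilon/2)}\ \ge\ (1-\epsilon/2)(1-1/\mathrm e).$$
As $1/(1-\epsilon/2)\le1+\epsilon$, this proves the first statement.

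Now let the given functions be concave. Since $\lambda_k<T\le2mB$, Lemma 1 shows that $y$ obeys the capacities. Hence $\tau_e(j\Delta)\ge(j\Delta/y_e)\,\tau_e(y_e)$ for $1\le j\le y_e/\Delta$, and summation gives $\Phi(y)\ge C(y)/2$. Using Lemma 5 and $C(y)\le T|y|$, we obtain
$$(1-\epsilon/2)\big(D+C(y)\big)\ \le\ T|y|+\tfrac12C(y)\ \le\ \tfrac32\,T|y| .$$
Together with $\lambda_k<T$, this gives $H\le H'_k\le(1+\epsilon)\,3T/2$. □

**Lower bounds.** Single-arc examples in [8] show that temporally repeated flows can lose a factor $\mathrm e^{1/\mathrm e}$. The same construction with a different function matches Theorem 2. Put $\rho:=\mathrm e/(\mathrm e-1)$ and $D:=1$. Take one arc of capacity $\mathrm e-1$, with $\tau(0):=0$ and $\tau(x):=\max\{0,\rho-1/x\}$ for $x>0$.

The inflow rate $1/(\rho-1+\theta)$, for $\theta\in[0,1)$, sends $\ln(\rho/(\rho-1))=1$ unit, all of which arrives at time 1. Hence $\overline T\le1$. A temporally repeated flow with rate $x$ needs time $\tau(x)+1/x\ge\rho$. So no algorithm that returns temporally repeated flows has a ratio below $\mathrm e/(\mathrm e-1)$.

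## 6 Concluding Remarks

Lemmas 1 to 3 use only that transit times are non-negative and non-decreasing. Left-continuity and the numbers $\ell_e$ serve only to choose $\Delta$, $K$, and the penalty in Step 2. If $\overline T$ is known up to a polynomial factor, evaluations of the functions $\tau_e$ are all that the algorithm needs.

The argument relies on having one source and one sink, since a single system of labels must describe both the flow and the cut. It does not replace the fan graph of [8] as a modeling tool, nor the methods of [7] for several commodities, costs, or ratios close to 1.
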